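# THE PRICE OF A RANK SUM: SHARP CONSTANTS FOR EXACT-AUC MINIMAX RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax number $M$ of adaptive OR queries needed to find $s$ positives among $d$ items, given a ranking and its exact AUC, was previously known up to constant factors. We determine the leading constant in each of its three regimes. With $\Delta=s(d-s)\min\{\mathrm{AUC},1-\mathrm{AUC}\}$ and success probability $2/3$, the budget is $\Delta/3+O(1)$ for $\Delta\le s$, is $(1+o(1))s$ for $s\ll\Delta\ll s^2$, and is $(s-1)\log_2(\Delta/s^2)+O(s)$ for $\Delta\ge s^2$. In the middle regime we also determine the orders of two opposing correction terms, which exchange dominance at the new scale $\Delta\asymp(s^2\log s)^{2/3}$. For $\Delta\asymp s^2$, an explicit formula gives $M$ asymptotically within $4.3\%$. One deterministic algorithm that is not told the AUC stays within an asymptotic factor $3$ of $M$ on every class, and no smaller factor is possible. Finally, we determine the minimax order under every pool-size cap.

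## 1 INTRODUCTION

If a ranking of $d$ items is known to have AUC $1-1/(d-s)$, its $s$ positives can be identified with $s/3+O(1)$ pooled tests, and this is optimal up to the additive constant. At such budgets a constant factor decides whether recovery is cheaper than confirming the positives one by one. How many tests does a given AUC require, and how many more are needed when it is withheld?

Anonymous (2027) introduced the minimax budget $M=M(d,s,D)$ for supports with exactly $D=s(d-s)(1-\mathrm{AUC})$ misordered pairs. With $\Delta=\min\{D,s(d-s)-D\}\ge2$, the main theorem of that paper is

$$M=\Theta\big(\min\{\Delta,s\}+s\log(1+\Delta/s^2)\big).\tag{1}$$

**Leading constants in all three regimes.** Theorem 1 sharpens (1), under the same hypotheses, to

$$M=\begin{cases}\Delta/3+O(1),&\Delta\le s,\\[2pt] s+\Theta(\sqrt\Delta)-\Theta\!\left(\dfrac{s^2}{\Delta}\log\dfrac{2\Delta}{s}\right),&s\le\Delta\le s^2,\\[6pt] (s-1)\log_2(\Delta/s^2)+O(s),&\Delta\ge s^2.\end{cases}$$

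The middle regime, called the plateau, needs two new arguments. The lower bound shows that the cost of finding negatives among highly ranked positives adds to the entropy of the remaining ranks. The upper bound uses the rank sum as a checksum that clears logarithmically many blocks without testing them.

**The optimal adaptation factor is three.** The AUC-oblivious algorithm of Anonymous (2027) uses $O(1+M)$ queries. Ours uses $3M+O(1+\sqrt M)$, and the factor $3$ cannot be lowered. Away from the transitions, the ratio in the other two regimes tends to one as $s\to\infty$.

**Bounded pools.** With at most $L$ items per pool, the budget has order $M+\min\{\Delta,d-s\}/L$. This answers, up to constants, a question in Appendix H.2 of that paper.

**Related work.** The closest result is (1). We reuse its equal-sum negative pairs, which build on the set-system lower bound of Gonen et al. (2022), as well as its random selection among such pairs and its rank-sum count. Triesch (1996) supplies weighted candidate search; Vorobyev (2022) also studies adaptive search in general hypergraphs. Our third regime is a short consequence of Triesch's bound and Sylvester's unimodality theorem. The checksum argument adapts the familiar uniqueness of low-density random subset sums (Lagarias and Odlyzko, 1985). Near $\Delta=s^2$ we use the splitting procedure that Aldridge (2019), following Hwang (1972), analyzed at constant prevalence.

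## 2 PROBLEM SETUP AND SEARCH PRIMITIVES

Items are identified with their ranks in $[d]$. The unknown support $S$ has known size $s\ge2$, and $h=d-s\ge s$. A query reveals whether a chosen pool meets $S$. Logarithms without a base are natural. The letters $c,C$ denote positive universal constants.

**Quality classes and budgets.** Write $S$ as a binary word with ones at the positives. An *inversion* is a pair of positions with a zero before a one. Let $\mathcal C_D$ consist of the supports with $D$ inversions. Equivalently, their rank sum is $s(s+1)/2+D$ and their AUC is $1-D/(sh)$.

The budget $M$ is the least $t$ for which a randomized adaptive algorithm, told $D$, recovers each $S\in\mathcal C_D$ with probability at least $2/3$ and never exceeds $t$ queries on that class. Reversal exchanges $D$ and $sh-D$, so we assume $D=\Delta\le sh/2$ whenever $D$ is known. Put

$$x=\Delta/s,\qquad \eta=\Delta/s^2.$$

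A tree of depth $t$ has at most $2^t$ leaves. Averaging over the random seed therefore gives

$$M\ge\log_2|\mathcal C_D|-1.\tag{2}$$

**Tail and holes.** The *tail* consists of the ranks $\rho>s$, and such a rank has *height* $\rho-s$. A *hole* is a negative at a rank $\rho\le s$, and such a rank has *depth* $s-\rho$. There are as many holes as tail positives. If $b$ is the total height of the tail positives and $A$ is the total depth of the holes, then

$$D=A+b.\tag{3}$$

**Lemma 1 (Tail search).** *A deterministic procedure, given neither $b$ nor $D$, finds all tail positives in $O(1+\sqrt b)$ queries. It queries each of them as a singleton.*

**Lemma 2 (Triesch, 1996).** *Given positive weights $\pi$ of total at most one on a family of size-$s$ supports, a deterministic algorithm recovers every member $S$ in at most $s+\log_2(1/\pi(S))$ queries.*

Appendix A proves both lemmas.

**Counting.** Let $N(m,w,j)$ count the words with $m$ ones, $w$ zeros and $j$ inversions. It also counts the partitions of $j$ inside an $m\times w$ box, so it is nondecreasing in $m$ and $w$. By Sylvester's theorem (see Proctor, 1982), it is symmetric and unimodal in $j$ about $mw/2$. For $m\ge1$ and $mw/2\le j\le mw'/2$, it follows that

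$$N(m,w',j)\ge N(m,w,\lfloor mw/2\rfloor)\ge\frac{\binom{m+w}{m}}{mw+1}\ge\frac1{m^2}\binom{m+w-1}{m-1}.\tag{4}$$

## 3 THE SHARP EXACT-AUC CURVE

For $s\le\Delta\le s^2$, define $G=(s/x)\log(2x)$. In this range $G\ge\log(2s)$.

**Theorem 1 (Sharp minimax budget).** *Let $s\ge2$, $d\ge2s$ and $0\le D\le sh$.*

*(a) If $\Delta\le s$, then $\Delta/3-1\le M\le\Delta/3+C$.*

*(b) If $s\le\Delta\le s^2$, then $M\ge s/3-C$ and*
$$s+c\sqrt\Delta-CG\ \le\ M\ \le\ s+C\sqrt\Delta-cG.$$

*(c) If $\Delta\ge s^2$, then*
$$(s-1)\log_2(1+2\eta)-2\log_2s-1\ \le\ M\ \le\ (s-1)\log_2(1+\eta)+4s.$$

Together with the trivial bound $M\ge1$ for $\Delta\ge2$, this implies (1).

*Table 1: Leading terms as $s,\Delta\to\infty$. The earlier bounds are those obtained from the proofs of Anonymous (2027) and from Lemma 2.*

| Displacement | Earlier lower bound | Earlier upper bound | Theorem 1 |
|---|---|---|---|
| $\Delta\le s$ | $\Delta/3$ | $2\Delta$ | $\Delta/3$ |
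| $s\ll\Delta\ll s^2$ | between $s/6$ and $s/3$ | $s$ | $s$ |
| $\Delta\gg s^2$ | $\frac s4\log_2\eta$ | $s\log_2\eta$ | $s\log_2\eta$ |

### 3.1 Small displacement

**Upper bound.** Run the tail search. By (3), we now know the number $k$ of holes and their total depth $A$. If $k\le1$, the support is determined.

Otherwise test depths $0,1,2,\dots$ singly until $k-2$ holes have been found. Let $u$ be the number of these tests, so $u=0$ when $k=2$. If $u>0$, the last hole found has depth $u-1$. In either case, the two remaining holes have a known depth sum $A'\le A-u+1$. The shallower one has depth in $[u,(A'-1)/2]$ and determines the other. The number $n$ of integers in this interval satisfies

$$n\le\frac{A'+1}{2}-u\le\frac{A+2-3u}{2}.$$

Select $\lceil2n/3\rceil$ of these depths uniformly at random and test all but one. If no hole appears, adopt the untested selected depth. The deeper hole lies outside the interval, so the procedure succeeds whenever the true depth is selected. This has probability at least $2/3$.

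The number of tests after the tail search is at most $u+2n/3\le(A+2)/3$. Hence the total is at most

$$C(1+\sqrt b)+\frac{\Delta-b+2}{3}\le\frac\Delta3+O(1).$$

**Lower bound.** The next construction extends the negative pairs of Anonymous (2027) beyond $\Delta=s$.

**Lemma 3 (Equal-sum pairs).** *Let $s,h\ge2$, in either order of size, and let $\Delta\le sh/2$. Put $r=\Delta$ if $\Delta\le s$, and $r=s-\lceil(\Delta-s)/(h-1)\rceil$ otherwise. Then $r\ge\lfloor\min\{\Delta,s\}/2\rfloor$, and $\mathcal C_\Delta$ contains $\lfloor r/2\rfloor+1$ supports obtained from one set by deleting mutually disjoint pairs.*

*Proof.* The bound on $r$ follows from $(\Delta-s)/(h-1)\le s/2$. There are $\lfloor r/2\rfloor+1$ words $P$ with $r$ ones, two zeros and $r$ inversions. Their pairs of zero positions have a common sum and are therefore disjoint.

If $\Delta\le s$, use the words $1^{s-r}P0^{h-2}$. Otherwise put $m=s-r$, and append to $P$ a fixed word with $m$ ones, $h-2$ zeros and $\Delta-s-m$ inversions. Such a word exists because $0\le\Delta-s-m\le m(h-2)$. The concatenation has $r+2m+(\Delta-s-m)=\Delta$ inversions. □

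On this family, an informative query is negative for at most one member. A tree of depth $t$ is thus correct on at most $t+1$ members, and averaging gives

$$M\ge\tfrac23(\lfloor r/2\rfloor+1)-1\ge(r-2)/3.$$

This completes part (a). For $\Delta\ge s$ and $h\ge s$, we have $s-r\le2x-1$, so also

$$M\ge s/3-x.\tag{5}$$

### 3.2 The rank sum as a checksum

We now prove the upper bound in (b). The tail search costs $O(\sqrt\Delta)$ and reveals the number and total depth of the holes. Set

$$J=\lceil48x\rceil,\qquad w=\lfloor s/(2J)\rfloor,\qquad \ell=1+\lfloor\log_{16}x\rfloor.$$

If $w=0$, then $G=O(\log 2x)=O(\sqrt\Delta)$, and testing all top $s$ ranks suffices. Assume $w\ge1$, so that $\ell w\ge cG$. We will find the holes with at most $s-\ell w/2$ singleton tests.

Let $a_0=\lceil s/2\rceil$. For $0\le z<J$, block $z$ consists of the depths $a_0+zw+\{0,\dots,w-1\}$. All these depths lie in $[s/2,s-1]$, so the blocks contain at most $2x$ holes in total. Draw block indices $z_1,\dots,z_\ell$ independently and uniformly. Let $v_i^*$ be the number of holes in block $z_i$, and put

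$$V=\Big\{v\in\mathbb Z_{\ge0}^{\ell}:\sum_iv_i\le\ell/2\Big\},\qquad |V|\le2^{3\ell/2}.$$

Since $\mathbb E\sum_iv_i^*\le\ell/24$, Markov's inequality gives $\Pr(v^*\notin V)\le1/12$.

Call the draw *separating* if $|\sum_i(v_i-v_i')z_i|>\ell/2$ for all distinct $v,v'\in V$. Fix such a pair and condition on all indices except one where $v_i\ne v_i'$. At most $\ell+1$ values of the remaining index violate the inequality. The draw therefore fails to separate with probability at most

$$\frac{8^\ell}{2}\cdot\frac{\ell+1}{J}\le\frac{16^\ell}{2J}\le\frac16.$$

In that case, stop with an arbitrary output. A separating draw has distinct indices, because $V$ contains the unit vectors when $\ell\ge2$.

Test every rank in $[s]$ outside the $\ell$ chosen blocks. Subtraction gives the number $k'$ and total depth $A'$ of the holes still missing. If $v^*\in V$, then

$$0\le\frac{A'-k'a_0}{w}-\sum_iv_i^*z_i\le\frac\ell2.$$

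By separation, at most one member of $V$ satisfies these inequalities. If there is none, stop. Otherwise test singly the ranks of the blocks where that member is nonzero, and declare the other chosen blocks free of holes.

Every run skips at least $\ell/2$ blocks. The output is correct with probability at least $1-1/12-1/6=3/4$. This proves $M\le s+C\sqrt\Delta-cG$.

### 3.3 Hole search and entropy add

**Lemma 4 (Product lower bound).** *Let $k\ge2$ and $m$ be integers with $ks\le\Delta$ and $2\Delta/h\le m\le s$. Then*

$$M\ge s-m+\log_2N(m,h-k,\Delta-ks)-\frac{(s+k)\log(6k^2)}{k-1}-2.$$

*Proof.* Put $r=s-m$. Let $\mathcal P$ be the set of words with $r$ ones, $k$ zeros and $e=\lfloor rk/2\rfloor$ inversions. Since $N(r,k,e)=N(k,r,e)$, (4) gives

$$|\mathcal P|\ge k^{-2}\binom{r+k-1}{k-1}.\tag{6}$$

Let $\mathcal F$ be the set of words with $m$ ones, $h-k$ zeros and $j=\Delta-e-km$ inversions. We have $0\le\Delta-ks\le j\le m(h-k)/2$, so unimodality gives $|\mathcal F|\ge N(m,h-k,\Delta-ks)$. Every concatenation $PF$ with $P\in\mathcal P$ and $F\in\mathcal F$ belongs to $\mathcal C_\Delta$.

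Choose $P$ and $F$ independently and uniformly. Fixing a seed gives a deterministic algorithm with budget $M$ that succeeds with probability at least $2/3$. Call a query *blocked* if its pool contains a positive of the prefix $P$. We bound the two kinds of queries separately.

**Unblocked queries.** Fix $P$. Whether a pool is blocked is now determined, and all blocked queries are positive. The other answers therefore define a binary decision tree for $F$. At most $2^t$ suffixes can be recovered with at most $t$ unblocked queries. Consequently,

$$\Pr\big(\text{success with at most }\log_2|\mathcal F|-2\text{ unblocked queries}\big)\le\tfrac14.\tag{7}$$

**Blocked queries.** Fix $F$ and simulate the algorithm by probing single positions of $P$. If a requested pool contains a positive of $F$ or a previously probed positive, answer yes. Otherwise probe its unprobed prefix positions in order until a one appears or none remain. This determines the answer. A blocked query reveals at most one new one, and an unblocked query reveals none.

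Stop the simulation when the algorithm stops, or as soon as $k-1$ zeros have been seen. In the latter case $P$ is determined, because its zero positions have a known sum. In the former case a correct output determines $P$. Thus distinct correctly recovered prefixes give distinct strings of probe results. These strings form a prefix-free set, since the simulation is deterministic.

A run with at most $t$ blocked queries gives a string with at most $t$ ones and $k-1$ zeros. Extend each such string to exactly $t$ ones and $k-1$ zeros. Prefix-freeness keeps the extensions distinct. Hence at most $\binom{t+k-1}{k-1}$ prefixes are recovered in such runs.

Put $\tau=r-(r+k)\log(6k^2)/(k-1)$. If $\tau\ge0$, take $t=\lfloor\tau\rfloor$ and use (6):

$$\Pr(\text{success with at most }\tau\text{ blocked queries})
\le k^2\prod_{i=1}^{k-1}\frac{t+i}{r+i}
\le k^2\exp\Big(-\frac{(k-1)(r-t)}{r+k}\Big)\le\frac16.\tag{8}$$

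If $\tau<0$, this event is empty.

Since $1/4+1/6<2/3$, some successful run avoids the events in both (7) and (8). That run makes more than $\tau+\log_2|\mathcal F|-2$ queries. □

### 3.4 Proof of the remaining bounds

**The plateau.** For $x<4$, the bound $M\ge s+c\sqrt\Delta-CG$ is trivial once $C$ is large. For $4\le x\le s$, take

$$k=\lfloor x/2\rfloor,\qquad m=\min\{s,\lceil\sqrt{2\Delta}\rceil\},\qquad w=\lfloor\Delta/m\rfloor.$$

Because $2\Delta\le sh\le h^2$, we have $m\ge2\Delta/h$, so Lemma 4 applies. Also $m\ge\sqrt\Delta$, $m/2-2\le w\le m$, and

$$mw/2\le\Delta/2\le\Delta-ks\le m(h-k)/2.$$

By (4) and Stirling's formula,

$$\log_2N(m,h-k,\Delta-ks)\ge\big(\tfrac32\log_23-1\big)m-O(\log s)\ge\tfrac43m-O(\log s).$$

Both $\log s$ and the error term in Lemma 4 are $O(G)$. Hence $M\ge s+\sqrt\Delta/3-CG$.

In particular, there is a universal $x_0$ such that $M\ge2s/3$ for $x_0\le x\le s$. For $x\le x_0$, (5) gives $M\ge s/3-x_0$. This completes (b).

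**The counting regime.** Let $\eta\ge1$. Apply (4) with $m=s$, $w'=h$ and $w=\lfloor2\eta s\rfloor\ge2\eta(s-1)$. This gives

$$|\mathcal C_D|\ge s^{-2}(1+2\eta)^{s-1},$$

and (2) yields the lower bound in (c).

For the upper bound, put $R=s(s+1)/2+\Delta\le s^2(1+\eta)$. Each support gives $s!$ compositions of $R$ into $s$ positive parts, so

$$|\mathcal C_D|\le\frac1{s!}\binom{R-1}{s-1}\le e^{2s}(1+\eta)^{s-1}.$$

Lemma 2 with uniform weights finishes the proof of Theorem 1, since $1+2\log_2e<4$. □

### 3.5 Transitions on the curve

**Corollary 1 (One query per positive).** *For all sufficiently large $s$, we have $M<s$ when $\Delta\le c(s^2\log s)^{2/3}$, and $M>s$ when $\Delta\ge C(s^2\log s)^{2/3}$.*

*Proof.* The ratio $\sqrt\Delta/G=x^{3/2}/(\sqrt s\log 2x)$ increases for $x\ge1$. At $\Delta=\lambda(s^2\log s)^{2/3}$ it tends to $3\lambda^{3/2}$. Apply (b) on the plateau, and (a) and (c) outside it. □

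When $\Delta\asymp s^2$, the correction terms in Theorem 1 are as large as the leading term. Lemma 4 suggests a different benchmark: pay one query for each positive of an initial run, then pay the entropy of the rest. Let $N_\le(m,h,j)=\sum_{i\le j}N(m,h,i)$ and

$$K=\max_{0\le m\le s}\{s-m+\log_2N_\le(m,h,\Delta)\}.$$

**Theorem 2 (The window $\Delta\asymp s^2$).** *If $s\to\infty$ and $\eta$ stays between two positive constants, then*
$$(1-o(1))K\le M\le(1.043+o(1))K.$$

The proof is in Appendix B.

## 4 RECOVERY WITHOUT THE AUC

**Algorithm $W$.**

1. Alternate the queries of the tail searches for the ranking and its reversal, allowing $s$ queries in total.
2. If either search finishes, test depths $0,1,\dots$ singly in that orientation until all holes are found, and return the support.
3. Otherwise apply Lemma 2 to all size-$s$ supports, giving each $S\in\mathcal C_D$ the weight $[2(\Delta+1)(\Delta+2)|\mathcal C_D|]^{-1}$.

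The weights sum to at most one, since each $\Delta$ corresponds to at most two classes.

**Theorem 3 (Optimal adaptation).** *The deterministic algorithm $W$ recovers every size-$s$ support. Its largest cost $T$ on $\mathcal C_D$ satisfies*
$$T\le3M+O(1+\sqrt M).$$
*If $s\to\infty$ and either $s\ll\Delta\ll s^2$ or $\Delta\gg s^2$, then $T/M\to1$. For $\gamma<3$, no algorithm that is not told $D$ has budget $\gamma M+O(1)$ on all classes, even if it is randomized with success probability $2/3$.*

### 4.1 Attaining the factor three

Steps 1 and 2 together cost at most $2s$. Lemma 2 therefore gives, on every class,

$$T\le2s+\log_2|\mathcal C_D|+2\log_2(\Delta+2)+1.\tag{9}$$

Consider the orientation with displacement $\Delta$. Its tail search takes $t=O(1+\sqrt b)$ queries. Choose $c_0\in(0,1)$ so small that $1+\Delta\le c_0s^2$ implies $2t<s$.

**The case $1+\Delta\le c_0s^2$.** This orientation has at most $t$ tail positives. At least $s-t>t$ positives therefore lie in its top $s$ ranks, which belong to the tail of the opposite orientation. By Lemma 1, the opposite search needs more than $t$ queries. So the intended search finishes first, within the allowance.

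Step 2 then takes at most $\min\{s,\Delta-b+1\}$ queries. Maximizing over $b$ gives

$$T\le\min\{\Delta+O(1),\ s+O(1+\sqrt\Delta),\ 2s\}.\tag{10}$$

For $\Delta\le s$, compare the first term with Theorem 1(a). For $1\le x\le x_0$, compare the second with $M\ge s/3-C$. For $x\ge x_0$, compare the third with $M\ge2s/3$. Each comparison gives $T\le3M+O(1+\sqrt M)$.

**The case $1+\Delta>c_0s^2$.** Here Theorem 1 gives

$$M\ge s+\log_2(\Delta+2)-O(\log s).$$

Indeed, $s$ is bounded if $\Delta<s$, we have $G=O(\log s)$ if $s\le\Delta\le s^2$, and (c) covers the rest. Combining this with (2) and (9) yields $T\le3M+O(\log s)$, where $s=O(1+M)$.

Finally, the two limits $T/M\to1$ follow from (10) with Theorem 1(b), and from (9) with Theorem 1(c).

### 4.2 The factor three is necessary

Suppose a factor $\gamma<3$ were possible. By Theorem 1(a), the algorithm would use at most $\theta j+C$ queries on

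$$S_j=[s+1]\setminus\{s+1-j\}\in\mathcal C_j,\qquad 0\le j\le s,$$

for some $0\le\theta<1$. Choose an integer $n$ with $\theta n+C\le n$, and take $s\ge2n+2$.

Fix the seed and answer queries as though all of $[s+1]$ were positive. Each answer contradicts at most one $S_j$. Some member of $S_0,\dots,S_n$ thus survives any $n$ answers, so the algorithm must stop within $n$ queries. It then gives the same output on all but at most $n$ of $S_0,\dots,S_s$. Its average success probability on these supports is at most $(n+1)/(s+1)<2/3$, a contradiction. □

## 5 THE CURVE UNDER A POOL-SIZE CAP

Let $M_L$ be the minimax budget when every pool has at most $L$ items.

**Proposition 1.** *For $\Delta\ge2$ and every integer $L\ge1$,*
$$c\Big(M+\frac{\min\{\Delta,h\}}L\Big)\le M_L\le M+\frac{\min\{\Delta,h\}}L.$$

*Proof.* Simulate an optimal unrestricted algorithm. From each requested pool, remove the ranks above $s+\Delta$ and all items of earlier negative tests. These are known negatives. Test the remainder in chunks of size $L$, the last possibly smaller, and stop at the first positive chunk. Every tested chunk except the last eliminates $L$ new negatives. Only $\min\{\Delta,h\}$ negatives have rank at most $s+\Delta$, which proves the upper bound.

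Reversing and complementing a word preserves its inversions. Lemma 3, with $s$ and $h$ exchanged, therefore gives at least $\min\{\Delta,h\}/4$ supports, each formed from a common set by adding one of several disjoint pairs. Fix a seed and follow the answers of the common set. Each pool meets at most $L$ pairs, so a tree of depth $t$ is correct on at most $tL+1$ of these supports. Thus $LM_L+1\ge\min\{\Delta,h\}/6$. Combine this with $M_L\ge M\ge1$. □

**Conclusion.** In the three regimes, recovery costs a third of a query per inversion, one query per positive, and one query per bit of class entropy. The exact leading constant remains undetermined in the two transition windows. For $\Delta/s\to x\in(1,\infty)$, we know that $M/s$ is asymptotically at least $1/3$ and equals $1-\Theta(\log(2x)/x)$. For $\Delta\asymp s^2$, a gap of $4.3\%$ remains.

## A PROOFS OF THE SEARCH PRIMITIVES

### A.1 Tail search

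For $j=0,1,\dots$, query all ranks of height at least $2^j$. Stop if this pool is empty or negative. Otherwise query the band of heights $[2^j,2^{j+1})$, and recursively query both halves of every positive nonsingleton set in it. Each tail positive is eventually queried alone.

Band $j$ is examined only if $2^j\le b$, and it contains at most $b2^{-j}$ positives. Its cost is at most

$$1+2\sum_{0\le i<j}\min\{2^i,b2^{-j}\}=\begin{cases}O(2^j),&4^j\le b,\\ O\big(1+b2^{-j}\log(2\cdot4^j/b)\big),&4^j>b.\end{cases}\tag{11}$$

Both ranges sum to $O(\sqrt b)$. The stopping queries add $O(1+\log(1+b))$. □

### A.2 Weighted search

Normalize the weights and condition on the answers so far. Order the items not yet identified greedily: $v_j$ maximizes the weight $p_j$ of the candidates that contain it and avoid $v_1,\dots,v_{j-1}$. The nonzero $p_j$ are nonincreasing and sum to one.

The lengths $\lceil\log_2(1/p_j)\rceil$ are thus nondecreasing and satisfy Kraft's inequality, so they admit an order-preserving prefix code. Pools of the form $\{v_1,\dots,v_i\}$ implement its comparisons. They find the first positive $v_j$ in at most $1+\log_2(1/p_j)$ queries, and conditioning multiplies the true support's weight by $1/p_j$. Repeat $s$ times. The logarithms sum to at most $\log_2(1/\pi(S))$. □

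## B PROOF OF THEOREM 2

Constants in this appendix may depend on the bounds on $\eta$. Taking $m=0$ shows that $K\ge s$.

### B.1 Stability of the count

At most $(e^2(1+j/a^2))^a$ partitions have at most $a$ parts and size at most $j$. To see this, pad with zeros and add $1,\dots,a$ to the parts in increasing order. The resulting distinct integers have sum at most $R=a^2+j$, and there are at most $\binom Ra/a!$ such sets.

Now take a partition with at most $m\le s$ parts and size at most $j=O(s^2)$, and let $g\ge2$ be an integer. List the parts in decreasing order and remove those in positions $1,g+1,2g+1,\dots$. They carry at least a $1/g$ fraction of the size, and there are at most $\lceil s/g\rceil$ of them. The removed and remaining parts determine the partition, so

$$\log N_\le(m,h,j)\le\log N_\le\big(m,h,(1-1/g)j\big)+O(\lceil s/g\rceil\log g).\tag{12}$$

### B.2 The lower bound

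Let $m_0=\lfloor2\Delta/h\rfloor\le s\le h$. For $m\le m_0$,

$$2^{-m}N_\le(m,h,\Delta)\le2^{-m}\binom{m+h}m\le2^{-m_0}\binom{m_0+h}{m_0}\le2^{1-m_0}N_\le(m_0,h,\Delta).$$

The last step uses symmetry and $\Delta\ge m_0h/2$. Replacing $m_0$ by $\lceil2\Delta/h\rceil$ loses at most another factor two. Hence some $m\in[2\Delta/h,s]$ attains $K$ within an additive $2$.

Take this $m$ and $k=\lfloor\sqrt s\rfloor$. Unimodality, followed by deletion of the first $k$ columns of a partition diagram, gives

$$(\Delta+1)N(m,h-k,\Delta-ks)\ge N_\le(m,h-k,\Delta-ks)\ge(s+1)^{-k}N_\le(m,h,\Delta-ks).$$

Apply (12) with $j=\Delta$ and $g=\lfloor\Delta/(ks)\rfloor=\Theta(\sqrt s)$. Lemma 4 now gives $M\ge K-O(\sqrt s\log s)$.

### B.3 Classifying one block

Let $H$ be binary entropy in bits, and put

$$\widetilde H(p)=H(\min\{p,1/2\}),\qquad\varphi=\frac{\sqrt5-1}2,\qquad\beta=H(\varphi)=0.9594\ldots$$

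Then $\varphi^2=1-\varphi$ and $1/\beta<1.043$.

**Lemma 5.** *Fix $\delta>0$. A randomized procedure classifies any $n$ items correctly, without knowing their positive fraction $p$. As $n\to\infty$, it uses at most $n(\widetilde H(p)/\beta+\delta)$ queries with probability $1-o(1)$, uniformly in the labels.*

*Proof.* First consider $\ell$ independent Bernoulli$(p)$ labels with $0<p\le1/2$. Repeated squaring gives an integer $a\ge0$ with $(1-p)^{2^a}\in[\varphi^2,\varphi]$. As in Aldridge (2019), query the next $2^a$ unclassified items and, if the answer is positive, bisect to find their first positive. The later items remain independent Bernoulli$(p)$. When fewer than $2^a$ items remain, test them singly.

A bisection query on $i\le2^{a-1}$ items is positive with conditional probability $1/(1+(1-p)^i)\in[1/2,\varphi]$. Thus every answer before the final singleton tests has conditional entropy at least $\beta$. By the chain rule, the expected cost is at most $\ell H(p)/\beta+2^a$.

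For $p>1/2$, use singleton tests. For $p=0$, query all $\ell$ items together, and test them singly if the answer is positive.

So for every $p\in[0,1]$, some fixed zero-error tree has expected cost per item below $\widetilde H(p)/\beta+\delta/2$. These costs are polynomials in $p$. By compactness, finitely many trees, with per-item costs $f_i$, satisfy $\min_if_i<\widetilde H/\beta+\delta/2$ on $[0,1]$.

Given $n$ items with fixed labels, estimate $p$ by $\widehat p$ from $\lceil\sqrt n\rceil$ random singleton tests. Choose $i$ minimizing $f_i(\widehat p)$. By uniform continuity, it minimizes $f_i(p)$ up to $o(1)$ with probability $1-o(1)$.

Shuffle the items independently and apply tree $i$ to consecutive groups of its size, testing leftovers singly. The labels of any two groups are within total variation distance $O(1/n)$ of independent Bernoulli$(p)$ labels. The total cost thus has mean $nf_i(p)+O(1)$ and variance $O(n)$. Chebyshev's inequality completes the proof. □

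### B.4 The upper bound

Fix a small $\varepsilon>0$. Run the tail search from the first band with $2^j\ge s/\varepsilon$. By (11), with $\Delta$ in place of $b$, this costs $O(\varepsilon s\log(1/\varepsilon)+\log s)$.

At most $3s/\varepsilon$ ranks remain. Cut them into consecutive blocks of length $n=\lceil\varepsilon s\rceil$, and test the fewer than $n$ leftover ranks singly. Apply Lemma 5 with $\delta=\varepsilon^2$ to each of the at most $3/\varepsilon^2$ blocks. Let $p_i$ be their positive fractions. With probability $1-o(1)$, uniformly in $S\in\mathcal C_D$, the total cost is at most

$$\frac1\beta\sum_in\widetilde H(p_i)+O(\varepsilon s\log(1/\varepsilon))+o(s).\tag{13}$$

Suppose block $i$ has $u_i$ ones and $v_i$ zeros, and put $u_i'=\min\{u_i,v_i\}$. Stirling's formula gives

$$n\widetilde H(p_i)=u_i-u_i'+\log_2\binom{u_i'+v_i}{v_i}+O(\log n).$$

Delete $u_i-u_i'$ ones from each block, say $r$ in total, and rearrange each shortened block arbitrarily. Deletion creates no inversions, and rearrangement creates at most $ns$. We obtain $\prod_i\binom{u_i'+v_i}{v_i}$ distinct words with $s-r$ ones, $h$ zeros and at most $\Delta+ns$ inversions. Therefore

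$$\sum_in\widetilde H(p_i)\le r+\log_2N_\le(s-r,h,\Delta+ns)+o(s)\le K+O(\varepsilon s\log(1/\varepsilon))+o(s).$$

The last step is (12) with $g=\lfloor\Delta/(ns)\rfloor=\Theta(1/\varepsilon)$.

Substitute this into (13) and stop the algorithm at the resulting budget. For large $s$, it succeeds with probability at least $2/3$ on every support in the class. Since $K\ge s$ and $\varepsilon$ is arbitrary, $M\le(1/\beta+o(1))K$. □
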